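\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\Var}{Var}

\title{Attaining the Entropy of Compact Operators\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that the entropy of a compact operator on Hilbert space can be attained by a deterministic algorithm in nearly linear time. If $n$ eigenvalues are relevant at accuracy $\varepsilon$, the algorithm compresses every element of the image of the unit ball to this accuracy with $O(n^{1/2+\delta})$ bits more than the entropy, for any fixed $\delta>0$. It thereby reaches the entropy rate of the Landau-Pollak-Slepian operator and, in dimension at least three, both the volume and the perimeter term in the metric entropy of Sobolev balls.
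\end{abstract}

\section{Introduction}

The metric entropy of a function class is the number of bits needed to store any of its members to a given accuracy \cite{KT}, and it serves as the benchmark for data compression \cite{DVDD}. For ellipsoids, that is, images of the unit ball under compact operators on Hilbert space, this benchmark is now known very precisely \cite{Do,DPP,AB,Al}. In particular, Allard and B\"olcskei \cite{AB} derived two-term expansions of the entropy from the eigenvalues of the operator, computed the entropy rate of the Landau-Pollak-Slepian operator, and found the perimeter of the domain in the metric entropy of Sobolev balls.

These are existence results. They rest on exponentially large coverings obtained by random choice, and they leave open whether the promised bit strings can be computed efficiently. We prove that they can. One explicit pair of algorithms works for every compact operator, requires neither randomness nor a stored codebook, and meets the accuracy on every input. Its excess over the entropy is smaller than each of the second-order terms in \cite{AB}.

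The main tool is a coding theorem for individual sequences. It combines polarization \cite{Ar} with the method of conditional expectations \cite{AS}. We state the result on operators in Section~\ref{sec:op}, prove the coding theorem in Section~\ref{sec:seq}, and turn to band-limited functions and Sobolev balls in Section~\ref{sec:app}.

\subsection{Notation and terminology}

Logarithms to base $2$ and $e$ are written $\log$ and $\ln$. We set $z_+=\max\{z,0\}$ and $\log_+z=(\log z)_+$, denote the binary entropy function by $h$, and identify $\{0,1\}$ with the field $\F_2$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The length of a bit string $w$ is $|w|$. A decoder is \emph{self-delimiting} if it reads its input from left to right and decides by itself where to stop, so that strings can be concatenated and padded.

Running times refer to the real-number model. Arithmetic, comparisons, evaluations of $\exp$, $\ln$, $\Phi$, $\Phi^{-1}$, and manipulations of array indices count as one operation each. Integer parts are found by bisection and charged accordingly. We do not analyze round-off.

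\section{Fast codes for compact operators}\label{sec:op}

Let $\mathcal H$ be a separable real Hilbert space with closed unit ball $\mathcal B$. By polar decomposition, it suffices to treat a positive compact operator $T$ on $\mathcal H$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots\ge0$, its eigenvalue-counting function is $M_T(\gamma)=\#\{i\mid\lambda_i\ge\gamma\}$, and vectors are represented by their coordinates in an orthonormal eigenbasis. Thus $T(\mathcal B)$ is the ellipsoid $\sum_i x_i^2/\lambda_i^2\le1$.

\begin{definition}[Entropy and entropy numbers]
The entropy $H(\varepsilon;T)$ is the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $T(\mathcal B)$. The $m$-th entropy number is $\varepsilon_m(T)=\inf\{\varepsilon>0\mid H(\varepsilon;T)\le m\}$.
\end{definition}

\begin{definition}[Codes]
An $\varepsilon$-code of length $L$ for $T$ consists of an encoder $\mathsf E\colon T(\mathcal B)\to\{0,1\}^L$ and a decoder $\mathsf D\colon\{0,1\}^L\to\mathcal H$ such that $\|x-\mathsf D(\mathsf E(x))\|\le\varepsilon$ for all $x\in T(\mathcal B)$.
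\end{definition}

Projecting onto the coordinates with $\lambda_i>\varepsilon$ and comparing volumes shows that every $\varepsilon$-code satisfies
\begin{equation}\label{eq:vol}
L\ge H(\varepsilon;T)\ge I(\varepsilon;T)\coloneqq\sum_i\log_+\frac{\lambda_i}{\varepsilon}
=\frac1{\ln2}\int_\varepsilon^\infty\frac{M_T(\gamma)}{\gamma}\,d\gamma .
\end{equation}
The volume bound is asymptotically tight in great generality \cite{DPP}. Under a regularity condition on $M=M_T(\varepsilon)$, Allard \cite[Theorem~2]{Al} bounds $H-I$ by $O(\min\{M,\sqrt{M\ln M\ln\varepsilon^{-1}}\})$. Such upper bounds go back to Rogers' random coverings of balls \cite{Ro} and do not come with efficient algorithms.

The classical efficient schemes lose much more. Scalar quantization followed by entropy coding costs about $\frac12\log(\pi e/6)$ extra bits per coordinate at high resolution \cite{GP}, a loss of the order of the leading term when the eigenvalues decay polynomially. Exhaustive search on blocks of logarithmic length reduces the loss only by logarithmic factors. Polar codes do better on average for random sources, as we discuss in Section~\ref{sec:seq}. Our main result is a guarantee for every point of every ellipsoid.

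\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2)$ there are a constant $C$ and two deterministic algorithms with the following property. Let $T$ be a positive compact operator, let $\varepsilon>0$, and let $n\ge2$ be an integer with
\begin{equation}\label{eq:n}
\lambda_{n+1}\le(1-1/n)\,\varepsilon .
\end{equation}
Given $\varepsilon$ and $\lambda_1,\dots,\lambda_n$, the algorithms form an $\varepsilon$-code for $T$ of length
\begin{equation}\label{eq:main}
L\le I(\varepsilon;T)+Cn^{1/2+\delta}\le H(\varepsilon;T)+Cn^{1/2+\delta}.
\end{equation}
The encoder reads only $x_1,\dots,x_n$. Each algorithm performs at most $C(n\log^2n+L)$ operations, with no preprocessing.
\end{theorem}

One may always take $n=\max\{2,M_T(\varepsilon/2)\}$. The proof uses Shannon's Gaussian test channel, whose connection with the entropy of ellipsoids is the theme of \cite{Do}. We tune its noise level to the input and replace the random channel by the deterministic procedure of Lemma~\ref{lem:gauss} in the Appendix. That lemma is a consequence of Theorem~\ref{thm:seq} below.

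\begin{proof}
Condition \eqref{eq:n} persists when $n$ is increased. At the price of a larger $C$, we may therefore assume $n\ge n_0$, with $n_0$ from Lemma~\ref{lem:gauss}. Put $\Delta=n^{1/2+\delta}$ and rescale so that $(1-1/n)\varepsilon=1$. Let $N$ be the number of eigenvalues larger than $1$, which is at most the original value of $n$. For $x\in T(\mathcal B)$ and $i\le N$, set $u_i=x_i/\lambda_i$ and $v_i=1-\lambda_i^{-2}$, and let
\[
\Lambda=\sum_{i\le N}\ln\lambda_i,\qquad V=\sum_{i\le N}v_i,\qquad S=\sum_{i\le N}v_iu_i^2\le1 .
\]
The encoder first writes $j=\lfloor nS\rfloor+1$, using $\lceil\log(n+1)\rceil$ bits. Both algorithms then know $\theta=j/(n(V+2\Delta))$, and
\begin{equation}\label{eq:theta}
0<\theta(V+2\Delta)-S\le1/n .
\end{equation}
Apply Lemma~\ref{lem:gauss} with $\sigma_i=1/\lambda_i$ and $m_i=u_i\sqrt{v_i/\theta}$. The quantity $D$ in that lemma is
\[
D=\Lambda+\tfrac12\,(S/\theta-V)\le\Lambda+\Delta .
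\]
The lemma yields a string of length at most $(\Lambda+2\Delta)/\ln2$, from which the decoder obtains $t\in\R^N$ with $\sum_ig_i(t_i)\ge D-\Delta$. The decoder outputs $y_i=\lambda_i\sqrt{\theta v_i}\,t_i$ for $i\le N$, and $y_i=0$ otherwise. Expanding the squares gives
\[
g_i(t_i)=\ln\lambda_i+\frac{t_i^2}2-\frac{\lambda_i^2(t_i-m_i)^2}2
=\ln\lambda_i+\frac{u_i^2-(x_i-y_i)^2}{2\theta}.
\]
Summing over $i$ and using \eqref{eq:theta}, we find
\[
\sum_{i\le N}(x_i-y_i)^2\le\sum_{i\le N}u_i^2+\theta(V+2\Delta)-S\le\sum_{i\le N}u_i^2+\frac1n .
\]
Since $\lambda_i\le1$ for $i>N$, we also have $\sum_{i>N}x_i^2\le1-\sum_{i\le N}u_i^2$. Hence $\|x-y\|^2\le1+1/n\le\varepsilon^2$. Finally,
\[
\Lambda/\ln2=I(1;T)\le I(\varepsilon;T)+n\log\frac n{n-1}\le I(\varepsilon;T)+2 .
\]
Padding all strings to a common length gives \eqref{eq:main}, and the operation count is that of Lemma~\ref{lem:gauss}.
\end{proof}

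The exponent $1/2+\delta$ suffices for the whole range of two-term expansions treated in \cite{AB}.

\begin{corollary}\label{cor:count}
Suppose that $M_T(\gamma)=\kappa_1\gamma^{-\beta_1}+\kappa_2\gamma^{-\beta_2}+o_{\gamma\to0}(\gamma^{-\beta_2})$, where $\kappa_1>0$, $\kappa_2\in\R$, and $0<\beta_1/2<\beta_2<\beta_1$. Then $T$ has $\varepsilon$-codes that use $O(\varepsilon^{-\beta_1}\log^2\varepsilon^{-1})$ operations and have length
\[
L=\frac{\kappa_1}{\beta_1\ln2}\,\varepsilon^{-\beta_1}+\frac{\kappa_2}{\beta_2\ln2}\,\varepsilon^{-\beta_2}+o_{\varepsilon\to0}(\varepsilon^{-\beta_2})
=H(\varepsilon;T)+o_{\varepsilon\to0}(\varepsilon^{-\beta_2}).
\]
\end{corollary}

\begin{proof}
By the integral in \eqref{eq:vol}, $I(\varepsilon;T)$ has the stated expansion. Apply Theorem~\ref{thm:main} with $n=\max\{2,M_T(\varepsilon/2)\}=O(\varepsilon^{-\beta_1})$ and with $\delta$ so small that $\beta_1(1/2+\delta)<\beta_2$.
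\end{proof}

If the number of bits is prescribed instead of the accuracy, no assumption on the decay of the eigenvalues is needed. Set
\[
\varepsilon_m^*=\sup_{N\ge1}\left(2^{-m}\lambda_1\cdots\lambda_N\right)^{1/N}.
\]
The classical estimate \cite[Proposition~1.3.2]{CS} reads $\varepsilon_m^*\le\varepsilon_m(T)\le6\varepsilon_m^*$. Our codes reach its lower end.

\begin{corollary}\label{cor:numbers}
Let $T$ have infinite rank, let $\delta\in(0,1/2)$, and put $N_m=M_T(2\varepsilon_m^*)$. Then $N_m\to\infty$, and for all large $m$ there is a code of length $m$ that uses $O(m^{3/2}\log^2m)$ operations and has accuracy
\[
\bigl(1+O(N_m^{\delta-1/2})\bigr)\,\varepsilon_m^*\le\bigl(1+o_{m\to\infty}(1)\bigr)\,\varepsilon_m(T).
\]
\end{corollary}

\begin{proof}
Since $I(\varepsilon;T)=\max_{N\ge0}\log(\lambda_1\cdots\lambda_N/\varepsilon^N)$, we have $I(\varepsilon;T)\le m$ exactly when $\varepsilon\ge\varepsilon_m^*$. It follows that $\varepsilon_m^*\to0$, $N_m\to\infty$, and $N_m\le m$. Let $C\ge2$ be as in Theorem~\ref{thm:main}, and let $m$ be so large that $\eta=CN_m^{\delta-1/2}\le1$. Put $\varepsilon=(1+\eta)^2\varepsilon_m^*$ and $n=M_T((1+\eta)\varepsilon_m^*)\ge N_m$. Then $n\eta\ge Cn^{1/2+\delta}\ge2$, so that $\lambda_{n+1}<\varepsilon/(1+\eta)\le(1-1/n)\varepsilon$. Moreover,
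\[
0\le I(\varepsilon;T)\le I(\varepsilon_m^*;T)-n\log(1+\eta)\le m-n\eta .
\]
Thus \eqref{eq:main} gives $L\le m$, and $n\le m/\eta\le m^{3/2}$.
\end{proof}

\section{Coding of individual sequences}\label{sec:seq}

Suppose that the encoder, but not the decoder, holds $n$ probability laws on $\{0,1\}^q$. It wishes to communicate a sequence that behaves like a sample from these laws with respect to one additive statistic, such as a distortion. The random variables in the next theorem only describe the input. No random choice is made.

\begin{theorem}\label{thm:seq}
For every $\alpha\in(1/2,1)$ there is a constant $C$ such that, for all $n,q\ge1$, there are a self-delimiting decoder with values in $(\{0,1\}^q)^n$ and a deterministic encoder with the following property. Given the laws of pairs $(U_k,B_k)$, $k\le n$, with $U_k\in\{0,1\}^q$ and $B_k$ real and square-integrable, the encoder outputs a string $w$ whose decoded value $(u_k)$ satisfies $\PP(U_k=u_k)>0$ for all $k$, and
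\begin{gather}
|w|\le\sum_k\log\bigl(2^q\,\PP(U_k=u_k)\bigr)+Cqn^\alpha,\label{eq:seq1}\\
\Bigl|\sum_k\bigl(\E[B_k\mid U_k=u_k]-\E B_k\bigr)\Bigr|\le C\Bigl(\sum_k\Var B_k\Bigr)^{1/2}.\label{eq:seq2}
\end{gather}
Both algorithms use at most $Cqn\log(2n)$ operations. Here a query for the probability of a prefix of $U_k$, or for the mean or variance of $B_k$ given that prefix, counts as one operation.
\end{theorem}

As an example, fix $\varrho\in(0,1/2)$ and let $x\in\{0,1\}^n$. Let $U_k$ differ from $x_k$ with probability $\varrho-C/\sqrt n$, and let $B_k$ indicate this event. For large $n$, we obtain an explicit binary code of covering radius at most $\varrho n$ and size $2^{n(1-h(\varrho))+O(n^\alpha)}$. A codeword within this radius of any given word is found in $O(n\log n)$ operations.

The recursive construction behind Theorem~\ref{thm:seq} is Ar\i kan's \cite{Ar}. It was applied to lossy compression in \cite{KU}, to Gaussian sources in \cite{LSL}, to non-identical channels in \cite{Ma}, and to channel simulation in \cite{SBPW}. That large random kernels bring the exponent down to $1/2+\delta$ was shown for channel coding in \cite{FHMV,GRY}, and for lossy compression of discrete memoryless sources in \cite{Wa}. From these works we borrow the kernels, the use of a concave potential, and the separate treatment of nearly polarized inputs. Their guarantees hold on average, or with high probability, for a source or channel of known law.

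To obtain a guarantee for every input, we let the encoder choose the recursion and describe it to the decoder. We also use that only pairwise marginals matter, so that the shared random bits of a polar code can be replaced by short transmitted seeds. Finally, we carry an arbitrary linear functional through the induction. It lets each step account for its effect on all later steps, and this makes the encoder deterministic.

The inductive statement concerns bits. An \emph{input of size $n$} is a tuple $(p,a,b,s)$ with $p\in[0,1]^n$, $a,b\in\R^n$, and $s\in\R$. Let $P_p$ be the law of independent bits with means $p_k$. A \emph{binary scheme of size $n$} consists of a self-delimiting decoder with values in $\{0,1\}^n$ and an encoder that maps each input to a string $w$ whose decoded value $y$ has $P_p(y)>0$. The \emph{excess} on this input is
\begin{equation}\label{eq:excess}
\begin{split}
X={}&\bigl(|w|-n-\log P_p(y)\bigr)_++\langle a,y-p\rangle\\
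&+\bigl(s+\langle b,y-p\rangle\bigr)^2-s^2-\sum_kb_k^2p_k(1-p_k).
\end{split}
\end{equation}
For $z\in[0,1]$, the quantities
\[
\rho_0(z)=|1-2z|\qquad\text{and}\qquad\rho_1(z)=2\sqrt{z(1-z)}
\]
measure how far a bit with mean $z$ is from being uniform and from being constant, respectively. We write $\bar\rho_c(p)=n^{-1}\sum_k\rho_c(p_k)$ and $\rho(p)=\min\{\bar\rho_0(p),\bar\rho_1(p)\}$.

\begin{proposition}\label{prop:bin}
For every $\alpha\in(1/2,1)$ there is a constant $K$ such that, for every power of two $n$, there is a deterministic binary scheme of size $n$ that uses $O(n\log(2n))$ operations and satisfies, on every input,
\[
X\le F_n(\rho(p)),\qquad\text{where}\quad F_n(z)=Kn^\alpha\,(z+1/n)^{1/4}.
\]
\end{proposition}

\begin{proof}
Put $z_0=10^{-5}$ and fix $\alpha'\in(1/2,\alpha)$. Choose a power of two $\ell$ so large that Lemma~\ref{lem:kernel} applies and $8\ell^{\alpha'-\alpha}\le0.9\,z_0^{1/4}$. Since $F_n\ge Kn^{1/4}$ on $[0,\infty)$, we can then choose $K$ so that, for all $n\ge1$ and $z\ge0$,
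\begin{equation}\label{eq:K}
0.1\,F_n(z)\ge(4+\log n)(1+1/z_0)+\ell^3+\ell\log n .
\end{equation}
We argue by induction on $n$ and abbreviate $\rho=\rho(p)$. Each string begins with two bits that announce one of four modes.

\medskip\noindent\emph{The two terminal modes.}
If $n<\ell^3$ or $\bar\rho_1(p)\le1/(z_0n)$, use Lemma~\ref{lem:terminal}(i). Otherwise, if $\bar\rho_0(p)\le1/(z_0n)$, use Lemma~\ref{lem:terminal}(ii). In both cases $X\le F_n(\rho)$ by \eqref{eq:K}. From now on, $n\ge\ell^3$ and $\rho>1/(z_0n)$.

\medskip\noindent\emph{The recursive step.}
Both remaining modes have the following form, with $r=2$ or $r=\ell$. Arrange the coordinates in $r$ rows of length $m=n/r$, and index each row by $\F_2^{\log m}$. The encoder chooses an invertible $r\times r$ matrix $G$ over $\F_2$ and shifts $\tau_1,\dots,\tau_r\in\F_2^{\log m}$, and writes them down. By \eqref{eq:K}, this header has at most $0.1F_n(\rho)$ bits, including the mode.

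Column $k$ consists of the entries $k+\tau_i$ of the rows $i=1,\dots,r$. Let $Y$ have law $P_p$, let $Y_{[k]}$ be its $k$-th column, and put $U_k=GY_{[k]}$. Let $A_k$ and $B_k$ be the contributions of column $k$ to $\langle a,Y-p\rangle$ and $\langle b,Y-p\rangle$. Write $\pi_{kj}$ for the conditional mean of the $j$-th bit of $U_k$ given the preceding ones. Suppose that $c_j\in\{0,1\}$ and $z_j\ge0$ satisfy
\begin{equation}\label{eq:zj}
\frac1m\sum_k\E\rho_{c_j}(\pi_{kj})\le z_j,\qquad j=1,\dots,r .
\end{equation}
As $F_m$ is increasing and concave, the induction hypothesis shows that the scheme of size $m$ meets the assumption of Lemma~\ref{lem:chain} with
\[
f_j(z)=\frac1m\Bigl(F_m(z_j)+F_m'(z_j)\bigl(\rho_{c_j}(z)-z_j\bigr)\Bigr).
\]
That lemma produces strings that decode to values $u_k$, and the decoder recovers the columns of $y$ as $G^{-1}u_k$. We have $\prod_k\PP(U_k=u_k)=P_p(y)$, and $\sum_k\Var B_k$ is the last sum in \eqref{eq:excess}. Hence \eqref{eq:chain} and \eqref{eq:zj} give
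\[
X\le0.1\,F_n(\rho)+\sum_{j=1}^rF_m(z_j).
\]
It remains to make the last sum at most $0.9F_n(\rho)$.

\medskip\noindent\emph{The mode $\rho\le z_0$.}
Take $r=2$ and $G(y_1,y_2)=(y_1+y_2,y_2)$. For a column with means $z,z'$, direct computation gives
\begin{align*}
\rho_0(\pi_{k1})&=\rho_0(z)\rho_0(z'),&
\E\rho_0(\pi_{k2})&=\max\{\rho_0(z),\rho_0(z')\},\\
\rho_1(\pi_{k1})&\le\rho_1(z)+\rho_1(z'),&
\E\rho_1(\pi_{k2})&=\rho_1(z)\rho_1(z').
\end{align*}
The inequality follows from the first identity and $\rho_0^2+\rho_1^2=1$. Let $c_1=c_2=c$, where $\bar\rho_c(p)=\rho$. The two row averages of $\rho_c$ have sum $2\rho$, and therefore product at most $\rho^2$. With shifts from Lemma~\ref{lem:shift}, \eqref{eq:zj} holds with one $z_j$ equal to $2\rho$ and the other equal to $\rho^2$. Since $\rho^2+2/n\le3z_0\rho$,
\[
F_m(2\rho)+F_m(\rho^2)\le2^{-1/2}\bigl(2^{1/4}+(3z_0)^{1/4}\bigr)F_n(\rho)\le0.9\,F_n(\rho).
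\]

\medskip\noindent\emph{The mode $\rho>z_0$.}
Take $r=\ell$. As $G$ and $h_*$ vary, the functions $\Psi_{G,h_*}$ of Lemma~\ref{lem:kernel} form a finite family of continuous functions on $[0,1]^\ell$. There is thus a finite grid in $[0,1]$, depending only on $\alpha'$ and $\ell$, such that rounding all arguments to the grid changes each of them by at most $\ell^{-2}/2$.

Let $Z_i$ be a uniformly chosen rounded entry of row $i$ of $p$, independently for different $i$, and let $h_*=\sum_i\E h(Z_i)$. By Lemma~\ref{lem:kernel}, some $G$ satisfies $\E\Psi_{G,h_*}(Z)\le\ell^{-2}/2$. The encoder finds it from the row histograms by trying all matrices. On the grid, $\Psi_{G,h_*}$ is a linear combination of a bounded number of products of indicator functions. Lemma~\ref{lem:shift} therefore yields shifts for which its average over the rounded columns is at most $\ell^{-2}/2$. Its average over the actual columns is then at most $\ell^{-2}$.

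Consequently \eqref{eq:zj} holds with $z_j=\ell^{-2}$ whenever $|j-h_*|\ge\ell^{\alpha'}$, where $c_j=0$ for $j<h_*$ and $c_j=1$ for $j\ge h_*$. For the at most $3\ell^{\alpha'}$ other indices, take $z_j=1$. Using $m\ge\ell^2$, we obtain
\[
\sum_jF_m(z_j)\le Km^\alpha\bigl(6\ell^{\alpha'}+2\ell^{1/2}\bigr)
\le8\ell^{\alpha'-\alpha}Kn^\alpha\le0.9\,F_n(\rho).
\]

\medskip\noindent\emph{Operation count.}
A column has at most $2^\ell$ values. Apart from its recursive calls, a non-terminal step therefore takes time linear in its size, and the recursion has depth at most $\log n$. A terminal step of size $m$ takes $O(m\log(2m))$ operations, and these sizes sum to $n$. The same count applies to the decoder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Add pairs with $U_k$ uniform and $B_k=0$ until their number is a power of two $m<2n$. These pairs contribute nothing to \eqref{eq:seq1} or \eqref{eq:seq2}. Let $v=\sum_k\Var B_k$, and put $\gamma=\sqrt{qn^\alpha/v}$, or $\gamma=0$ if $v=0$. Apply Lemma~\ref{lem:chain} to the scheme of Proposition~\ref{prop:bin} and the triples $(U_k,0,\gamma B_k)$, with $s=0$ and the constant functions $f_j=F_m(1)/m$. The right-hand side of \eqref{eq:chain} is at most $(4K+1)qn^\alpha$. The left-hand side consists of two non-negative terms, which gives \eqref{eq:seq1} and, for $v>0$, \eqref{eq:seq2}. For $v=0$, \eqref{eq:seq2} is trivial. The operation count follows from the last assertion of Lemma~\ref{lem:chain}.
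\end{proof}

\section{Applications}\label{sec:app}

We now apply Theorem~\ref{thm:main} to the two operators studied in \cite{AB}. In both cases the encoder receives the leading coefficients of the function in the eigenbasis. The cost of computing these coefficients is not included.

\subsection{Codes for the Landau-Pollak-Slepian operator}

Let $\Omega,\mathcal W\subset\R^d$ be compact, with Lebesgue measures $|\Omega|$ and $|\mathcal W|$. On the complex space $L^2(\R^d)$, let $P_{r\Omega}$ be restriction to $r\Omega$ and $Q_{\mathcal W}$ the projection onto functions with spectrum in $\mathcal W$. The Landau-Pollak-Slepian operator $P^{(r)}=P_{r\Omega}Q_{\mathcal W}P_{r\Omega}$ has eigenvalues in $[0,1]$, and their counting function obeys \cite{La}
\begin{equation}\label{eq:landau}
M_r(\gamma)=\Bigl(\frac r{2\pi}\Bigr)^d|\Omega|\,|\mathcal W|+o_{r\to\infty}(r^d),\qquad0<\gamma<1 .
\end{equation}
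Its entropy rate was determined in \cite{AB}. This rate can be achieved with $O(\log^2r)$ operations per unit volume.

\begin{theorem}
Fix $\varepsilon\in(0,1]$ and $\delta>0$. As $r\to\infty$, the operator $P^{(r)}$ has $\varepsilon$-codes that use $O(r^d\log^2r)$ operations and whose lengths satisfy
\[
L_r=H(\varepsilon;P^{(r)})+O(r^{d/2+\delta}),\qquad
\lim_{r\to\infty}\frac{L_r}{r^d}=\frac{2\,|\Omega|\,|\mathcal W|}{(2\pi)^d}\log\varepsilon^{-1}.
\]
\end{theorem}

\begin{proof}
We may assume $\delta<1/2$. Over the reals, every eigenvalue occurs twice. Apply Theorem~\ref{thm:main} with $\delta/d$ in place of $\delta$ and with $n=\max\{2,2M_r(\varepsilon/2)\}=O(r^d)$. Together with \eqref{eq:vol}, this gives the first relation. It also shows that $L_r$ differs from $\frac2{\ln2}\int_\varepsilon^1M_r(\gamma)\,d\gamma/\gamma$ by $o(r^d)$. The second relation follows from \eqref{eq:landau} and dominated convergence.
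\end{proof}

\subsection{Codes for unit balls in Sobolev spaces}

Let $\Omega\subset\R^d$ be bounded and open, let $-\Delta_\Omega$ be its Dirichlet Laplacian, and consider $T=(\mathrm{Id}+(-\Delta_\Omega)^k)^{-1/2}$ on the real space $L^2(\Omega)$, for an integer $k\ge1$. Then $T(\mathcal B)$ is the unit ball of $W_0^{1,2}(\Omega)$ if $k=1$, and in general the unit ball of the spectrally defined Sobolev space of order $k$. Following \cite{AB}, write
\[
\chi_j(S)=\frac{\omega_j\,|S|_j}{j\,(2\pi)^j\ln2},
\]
where $\omega_j$ is the volume of the unit ball of $\R^j$ and $|S|_j$ is $j$-dimensional Hausdorff measure.

\begin{theorem}\label{thm:sob}
Let $d\ge3$. Assume that $\partial\Omega$ is smooth and that the periodic billiard trajectories in $\Omega$ have measure zero. Then $T$ has $\varepsilon$-codes that use $O(\varepsilon^{-d/k}\log^2\varepsilon^{-1})$ operations and have length
\[
L=k\,\chi_d(\Omega)\,\varepsilon^{-\frac dk}-\frac k4\,\chi_{d-1}(\partial\Omega)\,\varepsilon^{-\frac{d-1}k}+o_{\varepsilon\to0}\bigl(\varepsilon^{-\frac{d-1}k}\bigr).
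\]
No code improves on either term, whatever its computational cost.
\end{theorem}

\begin{proof}
Under these assumptions, Ivrii's two-term Weyl law \cite{Iv} gives
\[
M_T(\gamma)=\frac{\omega_d|\Omega|_d}{(2\pi)^d}\,\gamma^{-\frac dk}-\frac{\omega_{d-1}|\partial\Omega|_{d-1}}{4(2\pi)^{d-1}}\,\gamma^{-\frac{d-1}k}+o_{\gamma\to0}\bigl(\gamma^{-\frac{d-1}k}\bigr).
\]
Since $d-1>d/2$, Corollary~\ref{cor:count} applies.
\end{proof}

In the plane, the perimeter term has order $n^{1/2}$, and our codes narrowly miss it. We do not know whether an excess of $o(n^{1/2})$ is possible in polynomial time. The constants in our construction are also very large, and we make no claim of practical efficiency.

\appendix
\section*{Appendix}

\begin{lemma}[Chain rule]\label{lem:chain}
Consider a binary scheme of size $m$ and functions $f_1,\dots,f_r\colon[0,1]\to\R$ such that $X\le\sum_kf_j(p_k)$ for every input and every $j$. Let $s\in\R$. For $k\le m$, let $(U_k,A_k,B_k)$ be a random triple with $U_k\in\{0,1\}^r$ and $A_k,B_k$ real and square-integrable, and put $\pi_{kj}=\E[U_{kj}\mid U_{k1},\dots,U_{k,j-1}]$.

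Then $r$ calls of the encoder produce a concatenated string $w$ whose $j$-th part decodes to $(u_{kj})_{k\le m}$, where $\PP(U_k=u_k)>0$ for all $k$, and
\begin{multline}\label{eq:chain}
\Bigl(|w|-\sum_k\log\bigl(2^r\PP(U_k=u_k)\bigr)\Bigr)_+
+\sum_k(\hat A_k-\E A_k)+\Bigl(s+\sum_k(\hat B_k-\E B_k)\Bigr)^2\\
\le s^2+\sum_k\Var B_k+\sum_{j,k}\E f_j(\pi_{kj}).
\end{multline}
Here a hat denotes expectation given $U_k=u_k$. If all $A_k$ vanish and all $f_j$ are constant, each call is prepared with $O(m)$ operations and queries of the kind described in Theorem~\ref{thm:seq}.
\end{lemma}

\begin{proof}
Let $Z$ be an integrable random variable defined jointly with $U_k$. Given the first $j-1$ bits of $U_k$, let $\partial_jZ$ be the conditional mean of $Z$ when the next bit is $1$, minus the conditional mean when it is $0$. Set $\partial_jZ=0$ if $\pi_{kj}\in\{0,1\}$. Along any word $u_k$ of positive probability, the conditional means telescope to
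\begin{equation}\label{eq:tel}
\hat Z-\E Z=\sum_j\partial_jZ\cdot(u_{kj}-\pi_{kj}).
\end{equation}
Define
\[
R_k=\sum_j\Bigl(f_j(\pi_{kj})+(\partial_jB_k)^2\pi_{kj}(1-\pi_{kj})\Bigr),\qquad
C_k=A_k+R_k+\Var(B_k\mid U_k).
\]
Note that $R_k$ is a function of $U_k$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:EC}
\E C_k=\E A_k+\sum_j\E f_j(\pi_{kj})+\Var B_k .
\end{equation}
Put $s_0=s$. Once the first $j-1$ bits of every $u_k$ are fixed, call the encoder with $p_k=\pi_{kj}$, $a_k=\partial_jC_k$, $b_k=\partial_jB_k$, and offset $s_{j-1}$. Let $(u_{kj})_k$ be the decoded value, and set $s_j=s_{j-1}+\sum_kb_k(u_{kj}-\pi_{kj})$. Every prefix constructed in this way has positive probability.

Now add the $r$ inequalities $X\le\sum_kf_j(p_k)$. The positive parts sum to at least the first term of \eqref{eq:chain}, which we call $J$. By \eqref{eq:tel},
\[
J+\sum_k(\hat C_k-\E C_k)+s_r^2-s^2\le\sum_k\hat R_k,
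\qquad s_r=s+\sum_k(\hat B_k-\E B_k).
\]
Since $\hat C_k\ge\hat A_k+\hat R_k$, the terms $\hat R_k$ cancel, and \eqref{eq:EC} yields \eqref{eq:chain}.

For the last assertion, observe that the conditional mean of $C_k$ given $j$ bits is then $\Var(B_k\mid U_{k1},\dots,U_{kj})$ plus a function of the first $j-1$ bits. Hence $\partial_jC_k$ is a difference of two conditional variances.
\end{proof}

\begin{lemma}[Terminal modes]\label{lem:terminal}
Let $n=2^t$. There are deterministic binary schemes of size $n$, using $O(n\log(2n))$ operations and strings that begin with two prescribed bits, such that, respectively,
\[
\text{(i)}\quad X\le2+n\bar\rho_1(p),\qquad\qquad
\text{(ii)}\quad X\le(t+4)\bigl(1+n\bar\rho_0(p)\bigr).
\]
\end{lemma}

\begin{proof}
We first choose $y$ at random. If its bits are pairwise independent with means $p_k$, the terms of \eqref{eq:excess} after the first have total expectation zero. Write $p_k(1)=p_k$ and $p_k(0)=1-p_k$.

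(i) Draw $y$ from $P_p$ and write it out. The first term of \eqref{eq:excess} equals $2-\sum_k\log p_k(y_k)$. Its mean is $2+\sum_kh(p_k)$, and $h\le\rho_1$ is a standard bound.

(ii) Index the coordinates by $\F_2^t$ and draw a uniformly random affine function $e\colon\F_2^t\to\F_2$. Its values are pairwise independent and uniform. Independently for each $k$, set $y_k=e(k)$ with probability $\min\{1,2p_k(e(k))\}$, and flip this bit otherwise. The $y_k$ are pairwise independent with means $p_k$, and position $k$ is flipped with probability $\rho_0(p_k)/2$.

Write $e$ with $t+1$ bits, then a $1$ and $t$ address bits for every flip, then a $0$. With $N$ flips, $|w|=t+4+(t+1)N$. The first term of \eqref{eq:excess} is at most
\[
|w|+\sum_k\log_+\frac1{2p_k(y_k)} .
\]
With $z=\min\{p_k,1-p_k\}$, the $k$-th summand has mean $z\log\frac1{2z}\le\frac{1-2z}{2\ln2}\le\rho_0(p_k)$. This proves the bound on average.

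To remove the randomness, note that in both cases we have bounded $X$ by an expression
\[
\sum_k\xi_k+\Bigl(s+\sum_k\eta_k\Bigr)^2+\text{constant},
\]
where $\xi_k$ and $\eta_k$ depend only on the choices at position $k$. When the positions are independent, its mean is $\sum_k(\E\xi_k+\Var\eta_k)+(s+\sum_k\E\eta_k)^2$ plus the constant. We can therefore fix the bits one at a time, among values of positive probability, without increasing the mean. This takes $O(1)$ operations per bit.

In (ii) the positions are independent given $e$, and we first select the $e$ with the smallest conditional mean. The two sums in this mean have the form $c+\sum_kc_k(-1)^{e(k)}$. They are evaluated for all $e$ by two fast Walsh-Hadamard transforms.
\end{proof}

\begin{lemma}[Large kernels]\label{lem:kernel}
Let $\alpha'\in(1/2,1)$ and $R=\ell^{\alpha'}$. For $z\in[0,1]^\ell$ and an invertible $\ell\times\ell$ matrix $G$ over $\F_2$, let $Y$ have law $P_z$, and let $\pi_j$ be the conditional mean of $(GY)_j$ given the preceding bits of $GY$. For $h_*\in\R$, define
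\[
\Psi_{G,h_*}(z)=\sum_{j\le h_*-R}\E\rho_0(\pi_j)+\sum_{j\ge h_*+R}\E\rho_1(\pi_j),
\]
with $j$ ranging over $1,\dots,\ell$. This function is continuous in $z$.

If $\ell$ is large enough, depending only on $\alpha'$, the following holds. For any independent $Z_1,\dots,Z_\ell\in[0,1]$ and $h_*=\sum_i\E h(Z_i)$, some $G$ satisfies $\E\Psi_{G,h_*}(Z)\le\ell^{-2}/2$.
\end{lemma}

\begin{proof}
Let $Q(v,c)$ be the probability that $GY$ begins with $v\in\{0,1\}^{j-1}$ followed by the bit $c$. Continuity follows from
\[
\E\rho_0(\pi_j)=\sum_v|Q(v,0)-Q(v,1)|,\qquad\E\rho_1(\pi_j)=2\sum_v\sqrt{Q(v,0)Q(v,1)} .
\]
Now let $Y$ have law $P_Z$ given $Z$. The variable $J=-\log P_Z(Y)$ has mean $h_*$. It is a sum of $\ell$ independent non-negative terms, each exceeding $x$ with probability at most $2^{1-x}$. Expanding even central moments gives $\E(J-h_*)^{2\nu}\le C_\nu\ell^\nu$ for every integer $\nu\ge1$. Hence $\xi=\PP(|J-h_*|>R/2)$ decays faster than any power of $\ell$, uniformly in the laws of the $Z_i$.

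Choose $G$ uniformly among the invertible matrices, independently of $(Z,Y)$. For $y\ne y'$, the vector $G(y-y')$ is uniform among the non-zero vectors. The two estimates below are the usual random binning and leftover hashing \cite{ILL} arguments.

Let $j\ge h_*+R$. At most $2^{h_*+R/2}$ words $y$ satisfy $P_Z(y)\ge2^{-h_*-R/2}$, and $Y$ is among them except with probability at most $\xi$. For each such $y\ne Y$, the first $j-1$ bits of $Gy$ and $GY$ agree with probability at most $2^{1-j}$. Thus $Y$ can be guessed from $Z$, $G$, and these bits with error probability at most $\xi+2^{1-R/2}$. This bounds $\E\min\{\pi_j,1-\pi_j\}$, and so
\[
\E\rho_1(\pi_j)\le2\bigl(\xi+2^{1-R/2}\bigr)^{1/2}.
\]

Let $j\le h_*-R$. Let $P'$ be the restriction of $P_Z$ to the words of probability at most $2^{-h_*+R/2}$, and define $Q'$ from $P'$ as $Q$ was defined from $P_Z$. The omitted mass has mean at most $\xi$. Expand $\sum_v(Q'(v,0)-Q'(v,1))^2$ as a sum over pairs $y,y'$. For $y\ne y'$, the coefficient of $P'(y)P'(y')$ has mean $-1/(2^\ell-1)<0$ with respect to $G$. The mean of the sum is therefore at most $\sum_yP'(y)^2\le2^{-h_*+R/2}$. By the Cauchy-Schwarz inequality,
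\[
\E\rho_0(\pi_j)\le\xi+\bigl(2^{j-1}2^{-h_*+R/2}\bigr)^{1/2}\le\xi+2^{-R/4}.
\]
Summing over $j$ shows that the average of $\E\Psi_{G,h_*}(Z)$ over $G$ is at most $\ell^{-2}/2$ for large $\ell$.
\end{proof}

\begin{lemma}[Choice of shifts]\label{lem:shift}
Let $g_{\nu i}\colon\F_2^t\to\R$, for $\nu\le\nu_0$ and $i\le r$, have averages $\bar g_{\nu i}$. For fixed $\nu_0$ and $r$, one can find in $O(2^t)$ operations shifts $\tau_1,\dots,\tau_r\in\F_2^t$ with
\[
2^{-t}\sum_k\sum_\nu\prod_ig_{\nu i}(k+\tau_i)\le\sum_\nu\prod_i\bar g_{\nu i}.
\]
\end{lemma}

\begin{proof}
For independent uniform shifts, the mean of the left-hand side is the right-hand side. If the first $j$ bits of all shifts are fixed, the conditional mean is the same expression on $\F_2^j$, formed with the averages of the $g_{\nu i}$ over their last $t-j$ bits. All these averages are computed in $O(2^t)$ operations. For $j=1,\dots,t$, select the best of the $2^r$ choices for the $j$-th bits, at cost $O(2^j)$.
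\end{proof}

\begin{lemma}[Gaussian laws]\label{lem:gauss}
For every $\delta\in(0,1/2)$ there is $n_0$ such that the following holds for $n\ge n_0$, $N\le n$, and $\sigma_1,\dots,\sigma_N\in(0,1]$. For $m\in\R^N$, put
\[
g_i(t)=\ln\frac1{\sigma_i}+\frac{t^2}2-\frac{(t-m_i)^2}{2\sigma_i^2},\qquad
D_i=\ln\frac1{\sigma_i}+\frac{m_i^2+\sigma_i^2-1}2,\qquad D=\sum_iD_i .
\]
There are a self-delimiting decoder with values in $\R^N$, independent of $m$, and a deterministic encoder that maps each $m$ to a string $w$ whose decoded value $t$ satisfies
\[
|w|\ln2\le D+n^{1/2+\delta},\qquad\sum_ig_i(t_i)\ge D-n^{1/2+\delta}.
\]
Both use $O(n\log^2n+|w|)$ operations, with a constant depending only on $\delta$.
\end{lemma}

\begin{proof}
Let $\nu_i$ be the Gaussian law with mean $m_i$ and variance $\sigma_i^2$. Its density with respect to the standard Gaussian law is $e^{g_i}$. Put $A=4\sqrt{\ln n}$ and $c_i=\lceil\log(1/\sigma_i)\rceil$. All estimates below are for large $n$.

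\medskip\noindent\emph{Coordinates with $|m_i|>A$.}
These are written directly. Let $k=\lceil4|m_i|/\sigma_i\rceil+1$ and $t_i=\operatorname{sgn}(m_i)\,k\sigma_i/4$. Then $\sigma_i/4\le|t_i|-|m_i|\le\sigma_i/2$, so that
\[
g_i(t_i)\ge\ln\frac1{\sigma_i}+\frac{m_i^2}2+\frac{|m_i|\sigma_i}4-\frac18\ge D_i .
\]
Write a $1$, the index $i$, the sign of $m_i$, the residue of $k$ modulo $2^{c_i}$, and, in unary, the quotient $\lfloor k/2^{c_i}\rfloor\le4|m_i|+2$. This takes at most $\log(1/\sigma_i)+\log n+4|m_i|+7$ bits, which is less than $D_i/\ln2$ because $m_i^2>16\ln n$. A single $0$ ends the list.

\medskip\noindent\emph{Discretization of the other coordinates.}
Define
\[
b'=\bigl\lceil\log\bigl(n^2/\varphi(2A+1)\bigr)\bigr\rceil,\qquad q=b'+\lceil\log(2A)\rceil,\qquad b_i=\max\{c_i+b',q\},
\]
and note that $q=O(\log n)$. Divide $\R$ into $2^{b_i}$ consecutively numbered intervals of equal standard Gaussian measure, called cells. Let $J_i$ be the union of the cells that meet $[m_i-A\sigma_i,m_i+A\sigma_i]\subseteq[-2A,2A]$.

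Since $2^{-b_i}\le\sigma_i\varphi(2A+1)/n^2$, each of these cells has length at most $\sigma_i/n^2$. On $J_i$ we have $|g_i'|\le(3A+2)/\sigma_i$, so $g_i$ varies by at most $1/n$ on each of its cells.

Moreover, $J_i$ consists of at most $2^q$ cells. This is clear if $b_i=q$. Otherwise, $\varphi\le0.4$ bounds their number by $2+0.8A\sigma_i2^{b_i}\le2+1.6A2^{b'}\le2^q$. A cell of $J_i$ is therefore determined by its number modulo $2^q$.

Let $\tau_i$ have law $\nu_i$ conditioned on $J_i$. Let $U_i\in\{0,1\}^q$ be the number of its cell modulo $2^q$, most significant bit first, and let $B_i=g_i(\tau_i)$. For $t=m_i+\sigma_i\zeta$,
\[
g_i(t)=D_i+m_i\sigma_i\zeta+\tfrac12(\sigma_i^2-1)(\zeta^2-1).
\]
Under $\nu_i$, the function $g_i$ thus has mean $D_i$ and variance at most $A^2+1$. As $\nu_i(J_i)\ge1-2n^{-8}$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:moments}
|\E B_i-D_i|\le1/n,\qquad\Var B_i\le2(A^2+1).
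\end{equation}

\medskip\noindent\emph{Coding.}
Apply Theorem~\ref{thm:seq} to the pairs $(U_i,B_i)$ with $\alpha=1/2+\delta/2$. The output $u_i$ selects a cell of $J_i$. The encoder appends the other $b_i-q$ bits of its number, and the decoder takes $t_i$ to be its midpoint. Put $\hat B_i=\E[B_i\mid U_i=u_i]$. The number $2^{b_i}\PP(U_i=u_i)$ is an average of $e^{g_i}$ over the cell, divided by $\nu_i(J_i)$. Therefore
\[
\ln\bigl(2^{b_i}\PP(U_i=u_i)\bigr)\le\hat B_i+2/n,\qquad g_i(t_i)\ge\hat B_i-1/n .
\]
By \eqref{eq:seq2} and \eqref{eq:moments}, the sum of $\hat B_i-D_i$ over these coordinates is $O(\sqrt{n\log n})$. Using \eqref{eq:seq1} and adding the coordinates that were written directly, we conclude that
\[
|w|\ln2\le D+O(n^\alpha\log n),\qquad\sum_ig_i(t_i)\ge D-O\bigl(\sqrt{n\log n}\bigr).
\]
Both error terms are less than $n^{1/2+\delta}$ for large $n$.

It remains to count operations. A prefix of $U_i$ confines $\tau_i$ to at most two intervals, whose endpoints are values of $\Phi^{-1}$. Since $g_i$ is quadratic, each query in Theorem~\ref{thm:seq} reduces to Gaussian moments of order at most four over these intervals. These have closed forms in $\varphi$ and $\Phi$, so the application of Theorem~\ref{thm:seq} costs $O(n\log^2n)$ operations. The bisections needed for cell numbers and quotients cost $O(n\log n+|w|)$ in total.
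\end{proof}

\end{document}
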